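\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Lifetime of Stochastic Sharpness-Aware Minimization\\ in Diagonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

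\begin{document}
\maketitle

\begin{abstract}
We study stochastic sharpness-aware minimization (S-SAM) for diagonal linear networks of depth $L\ge2$. Clara, Langer, and Schmidt-Hieber proved convergence of a projected version of this algorithm and asked about its long-run behavior under constant step-sizes. We show that the projection cannot be removed, and that without it there is no stationary distribution. On every data set, the iterates diverge at doubly exponential speed, with positive probability for polynomially decaying step-sizes and almost surely for constant ones. Our main result is the exact exponent of this instability. As the step-size $\alpha$ tends to zero, explosions occur at the rate $\exp\big(-(v_L+o(1))\frac{L}{2\eta^2}(2\alpha M^2)^{-1/(L-1)}\big)$ per iteration. Here $\eta$ is the noise level, $M$ is the largest absolute entry of the design, and $v_L\in[0.94,1.12]$ is the value of a one-dimensional variational problem that involves only the depth. The labels, the dimension, the sample size, and the correlations between features do not enter. The same constant gives a sharp stability threshold, of order $(\log k)^{-(L-1)}$, for decaying step-sizes.
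\end{abstract}

\section{Introduction}

Sharpness-aware training looks for parameters whose loss stays small under perturbations \citep{foret}. One way of doing so replaces a loss $\calL$ by $\E[\calL(\bth+\eta\bxi)]$, with $\bxi$ standard normal, and thereby adds the \textit{average sharpness} as a penalty \citep{dziugaite}. Evaluating each stochastic gradient at a freshly perturbed parameter gives an unbiased method for this objective, known as \textit{stochastic sharpness-aware minimization} (S-SAM).

\citet{clara} analyze S-SAM for diagonal linear networks. They compute the penalty, prove that it is coercive, and deduce that gradient descent on the penalized loss converges for small constant step-sizes. Their theorem on the stochastic recursion (Section 4.3 of their article) makes two further demands: the iterates are projected onto a ball, and the step-sizes are square summable. Since the objective is coercive, the projection may look like a technical device. Their Section 6 asks what happens for constant step-sizes, pointing to simulated trajectories that appear to become stationary near a minimizer.

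We determine how far these results extend to the algorithm without projection. The apparent stationary regime has a finite lifetime, whose logarithm is of the order
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha)=\frac{L}{2\eta^2}\,\big(2\alpha M^2\big)^{-1/(L-1)},\qquad M=\max_{i,j}|X_{ij}|.
\end{equation}
To double this quantity, one has to divide the step-size by $2^{L-1}$.

\subsection{Contributions}

For arbitrary data and every depth $L\ge2$, we address the following questions:
\begin{itemize}
\item Can the projection be dropped, and is there a stationary distribution without it? Both answers are negative. (Theorem \ref{thm:explode})
\item What is the cheapest sequence of perturbations that destabilizes training? It acts on a single feature, and its cost is a constant $v_L$ that does not depend on the data. (Lemma \ref{lem:vL} and Theorem \ref{thm:barrier})
\item How fast must the step-sizes decay for stable training to be possible? The critical schedule is given by $v_L\Lambda(\alpha_k)=\log k$. (Theorem \ref{thm:threshold})
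\item How likely is an explosion within a given number of iterations? We find the exact exponent of this probability. (Theorems \ref{thm:life} and \ref{thm:two})
\end{itemize}
One gap remains. In general, we prove that explosion becomes \emph{certain} only when $v_L$ is replaced by $4$. Theorem \ref{thm:two} closes this gap for a class of two-layer problems.

\subsection{Related Work}

\textit{Sharpness-Aware Minimization:} The regularizing effect of weight noise was studied by \citet{orvieto} and \citet{clara}. The projected convergence theorem of the latter is the closest result to ours, and we know of no published analysis of the lifetime of the unprojected recursion. \citet{oikonomou} give examples in which deterministic variants of SAM diverge from a large initialization. In our setting no initialization is safe.

\textit{Divergence of Explicit Schemes:} It is well known that unbounded noise can push an explicit scheme with superlinear drift into a region where it overshoots forever \citep{roberts,mattingly,hutzenthaler}. Our proof of Theorem \ref{thm:explode} follows this idea. The added difficulty is that the gradient vanishes on an unbounded set, so a large parameter need not produce a large step.

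\textit{Exit Problems:} Variational formulas for exit times go back to \citet{freidlin}; see \citet{kifer} for discrete time. For SGD with sub-Gaussian gradient noise, the relevant large deviations have speed $1/\alpha$ \citep{azizian}, while jumps with stretched exponential tails lead to other powers \citep{imkeller}. Our summability criterion resembles that of \citet{hajek} for simulated annealing. In our scaling limit, the origin lies on an unbounded variety of fixed points, near which the iterates can linger. We control this with a drift condition over a state-dependent number of steps, a device taken from \citet{meyn}.

\textit{Stability of Linear Networks:} Monotonicity of the parameter norm below a critical step-size underlies the catapult analysis of \citet{lewkowycz}; see also \citet{liang}. The two noiseless identities used for Theorem \ref{thm:two} are those of the catapult model. For SGD without weight noise, \citet{garcia} study a high-dimensional limit of diagonal networks and obtain global existence of the limiting dynamics for small step-sizes.

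\subsection{Organization}

Section \ref{sec:setup} introduces and rescales the recursion. Section \ref{sec:cost} solves the associated control problem and turns its solution into a drift inequality. Section \ref{sec:main} states the main theorems, and Section \ref{sec:outlook} lists open questions. All proofs are in Appendices \ref{app:cost} and \ref{app:main}.

\subsection{Notation}

Vectors are set in boldface and $\odot$ is the entry-wise product. On $\R^{Ld}$ we use the usual norms $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$, as well as the normalized inner product and norm
\[
\ip{\by,\bz}=\by^{\mathsf t}\bz/L,\qquad \norm{\bz}=\norm{\bz}_2/\sqrt L .
\]
Throughout, $q=2L-1$ and $a_*=2^{1/(q-1)}$. The data, $L$, and $\eta$ are fixed in all limits. Positive constants $c,C$ may depend on them and may change from line to line.

\section{The Unprojected S-SAM Recursion}\label{sec:setup}

Fix $L\ge2$, $\eta>0$, and data $(\bX_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n$. Let $X_{ij}$ be the $j$th entry of $\bX_i$. As in \citet{clara}, we assume that no feature vanishes on all data points. The network has parameter $\bth=(\bw_1,\dots,\bw_L)\in\R^{Ld}$ and linear predictor $\bw(\bth)=\bw_L\odot\dots\odot\bw_1$. With $\calL_i(\bth)=(Y_i-\bX_i^{\mathsf t}\bw(\bth))^2$, the S-SAM recursion is
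\begin{equation}\label{eq:sam}
\bth_{k+1}=\bth_k-\alpha_k\nabla\calL_{I_k}(\bth_k+\eta\bxi_k).
\end{equation}
The $I_k$ are uniform on $\{1,\dots,n\}$, the $\bxi_k$ are standard normal, and all are independent. The initial value $\bth_0$ is arbitrary and deterministic.

We call the step-sizes \textit{regular} if they are positive and non-increasing with $\alpha_{k+1}/\alpha_k\to1$. This covers constant, logarithmic, and polynomial schedules. Define the \textit{stability radius}
\[
r(\alpha)=\sqrt L\,(\alpha M^2)^{-1/(2L-2)} .
\]
A trajectory is \textit{stable} if $\limsup_k\norm{\bth_k}_2/r(\alpha_k)<1$. When $\alpha_k\to0$, this is much weaker than boundedness. A trajectory \textit{explodes} if $\norm{\bth_k}_2\ge\exp(e^{ck})$ for some $c>0$ and all large $k$. The average sharpness is at least $c\norm{\bth}_2^2$ \citep[Section 2]{clara}, so it then explodes as well.

We rescale \eqref{eq:sam} using a reference step-size $\alpha$. Put
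\[
\kappa=(2\alpha M^2)^{1/(2L-2)},\qquad \bz_k=\kappa\bth_k,\qquad \beta_k=\alpha_k/\alpha,\qquad \Lambda=\Lambda(\alpha),\qquad \varepsilon=\Lambda^{-1/2}.
\]
Then $\norm{\bth_k}_2/r(\alpha)=\norm{\bz_k}/a_*$, and $\kappa/\varepsilon$ does not depend on $\alpha$. Writing $f_i(\bz)=\bX_i^{\mathsf t}\bw(\bz)/M$ and $\bg_i=\nabla f_i$, homogeneity turns \eqref{eq:sam} into
\begin{equation}\label{eq:scaled}
\bz_{k+1}=\bz_k-\beta_k\big(f_{I_k}(\by_k)-\varepsilon^Lc_{I_k}\big)\,\bg_{I_k}(\by_k),\qquad \by_k=\bz_k+\bh_k .
\end{equation}
Here $c_i=(\kappa/\varepsilon)^LY_i/M$ is a fixed number, and $\bh_k=\kappa\eta\bxi_k$ has density proportional to $\exp(-\Lambda\norm{\bh}^2)$. We say that a statement holds \textit{for small steps} if there is an $\varepsilon_0>0$ such that it holds whenever $\varepsilon\le\varepsilon_0$ and all the $\beta_k$ involved lie in $[1-\varepsilon_0,1]$.

\section{The Cost of Leaving the Stable Region}\label{sec:cost}

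As $\varepsilon\to0$, the labels disappear from \eqref{eq:scaled}, and a prescribed finite sequence of perturbations has probability about $\exp(-\Lambda\sum_k\norm{\bh_k}^2)$. We call $\sum_k\norm{\bh_k}^2$ its \textit{cost}.

One way of escaping uses a single feature. Choose $(i,j)$ with $|X_{ij}|=M$, and let $\be\in\R^{Ld}$ equal one in coordinate $j$ of every layer and zero elsewhere. Then $\norm\be=1$ and $f_i(t\be)\bg_i(t\be)=t^q\be$. Without labels and with $\beta_k=1$, a step with data point $i$ therefore maps
\begin{equation}\label{eq:line}
\pm a\be\ \mapsto\ \mp a'\be\qquad\text{if}\qquad \bh=\pm\big((a+a')^{1/q}-a\big)\be .
\end{equation}
For $\bh=\mathbf 0$ we get $a'=a^q-a$, and the iterates of this map diverge when $a>a_*$. This suggests defining, for $0\le a\le a_*$,
\begin{equation}\label{eq:U}
U(a)=\inf_{a=a_0<a_1<\dots<a_N=a_*}\ \sum_{k=0}^{N-1}\big((a_k+a_{k+1})^{1/q}-a_k\big)^2,\qquad v_L=U(0),
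\end{equation}
where $N$ is arbitrary and $U(a_*)=0$.

\begin{lemma}\label{lem:vL}
We have $\frac{L-1}{L}\,2^{1/(L-1)}\le v_L\le1+\big((1+a_*)^{1/q}-1\big)^2$. In particular, $0.94\le v_L\le1.12$ for all $L$, $v_2\ge1$, and $v_L\to1$ as $L\to\infty$.
\end{lemma}

A single large perturbation is never optimal. Stopping slightly short of $a_*$ saves cost at first order, and the second step adds cost only at second order.

Other strategies could combine data points, unbalance the layers, or exploit cancellations between features. To show that none of this helps, we use only two properties of the network:
\begin{equation}\label{eq:euler}
\ip{\by,\bg_i(\by)}=f_i(\by),\qquad
\norm{\bg_i(\by)}^2\le\sum_{j=1}^d\Big(\frac1L\sum_{\ell=1}^Ly_{\ell j}^2\Big)^{L-1}\le\norm{\by}^{q-1}.
\end{equation}
The first is Euler's identity and the second follows from Maclaurin's inequality. Call a triple $(\bz,\bh,\bz')$ a \textit{move} if
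\begin{equation}\label{eq:move}
\norm{\bz-\bz'}^2\le\norm{\bz+\bh}^{q-1}\,\ip{\bz-\bz',\bz+\bh}.
\end{equation}
By \eqref{eq:euler}, every label-free step of \eqref{eq:scaled} with $\beta_k\le1$ is a move, whatever the data.

\begin{theorem}\label{thm:barrier}
For every $\delta\in(0,1/4)$ there is a continuous non-decreasing function $\Psi$ on $[0,\infty)$ with the following properties:
\begin{enumerate}
\item $\Psi(0)=0$, $\Psi(a_*)\ge(1-4\delta)v_L$, and $\Psi$ is constant on $[a_*,\infty)$.
\item $\Psi$ is smooth with $\Psi'>0$ on $(0,a_*)$, and Lipschitz on $[a,\infty)$ for every $a>0$.
\item Every move satisfies $\Psi(\norm{\bz'})-\Psi(\norm{\bz})\le(1-\delta)\norm{\bh}^2$.
\end{enumerate}
\end{theorem}

Hence no sequence of moves reaches the stability radius from the origin at a cost below $v_L$. This alone does not bound the lifetime, because typical noise accumulates a cost of order one within $O(\Lambda)$ iterations. We must show that typical noise drives the iterates inwards. A one-step argument cannot do so, since the expected squared norm increases at some fixed points of the noiseless dynamics inside the ball. We therefore use several steps.

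\begin{lemma}\label{lem:drift}
Fix $\Psi$ as in Theorem \ref{thm:barrier} and radii $0<b_0<b_1<b_2<a_*$. Let
\[
V(\bz)=\exp\big(\Lambda\Psi(\max\{\norm{\bz},b_0/2\})\big),
\]
and stop the recursion \eqref{eq:scaled} once $\norm{\bz_k}\ge b_2$. There is a measurable map $T$ from the annulus $\{b_0\le\norm{\bz}\le b_1\}$ to a finite set of positive integers such that, for small steps and all $\bz_0$ in the annulus,
\[
\E\big[V(\bz_{T(\bz_0)})\big]\le(1-\Lambda^{-L})\,V(\bz_0).
\]
\end{lemma}

\section{Divergence of the S-SAM Recursion}\label{sec:main}

\subsection{Decaying Step-Sizes}

Our first result shows that the projection cannot be dropped for any regular schedule.

\begin{theorem}\label{thm:explode}
Let the step-sizes be regular.
\begin{enumerate}
\item The recursion \eqref{eq:sam} explodes with positive probability.
\item If $\sum_ke^{-v\Lambda(\alpha_k)}=\infty$ for some $v>4$, it explodes almost surely. In particular, for a constant step-size it has no invariant probability measure.
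\end{enumerate}
\end{theorem}

The next theorem locates the schedules under which stable training is possible at all.

\begin{theorem}\label{thm:threshold}
Let the step-sizes be regular.
\begin{enumerate}
\item If $\sum_ke^{-v\Lambda(\alpha_k)}<\infty$ for some $v<v_L$, the trajectory is stable with positive probability.
\item If $\sum_ke^{-v\Lambda(\alpha_k)}=\infty$ for some $v>v_L$, the trajectory is stable with probability zero.
\end{enumerate}
\end{theorem}

For $\alpha_k\sim A(\log k)^{-(L-1)}$, the transition thus occurs exactly at
\[
A=\frac1{2M^2}\Big(\frac{Lv_L}{2\eta^2}\Big)^{L-1}.
\]
Regular square summable step-sizes are $O(k^{-1/2})$ and satisfy (a). For them, the explosion probability lies strictly between zero and one.

\subsection{Constant Step-Sizes}

Let $\alpha_k=\alpha$. Consider the first and the final departure from the stable region,
\[
\tau=\min\{k:\norm{\bth_k}_2\ge r(\alpha)\},\qquad
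\tau_\infty=\min\{K:\norm{\bth_k}_2\ge r(\alpha)\text{ for all }k\ge K\}.
\]
Both are almost surely finite by Theorem \ref{thm:explode}. We call $\tau_\infty$ the \textit{lifetime}.

\begin{theorem}\label{thm:life}
Fix $\bth_0$ and $s>0$, and let $\alpha\to0$.
\begin{enumerate}
\item Both $\Lambda^{-1}\log\Prob(\tau\le e^{s\Lambda})$ and $\Lambda^{-1}\log\Prob(\tau_\infty\le e^{s\Lambda})$ converge to $\min\{s-v_L,0\}$.
\item If $s>4$, then $\Prob(\tau_\infty\le e^{s\Lambda})\to1$.
\end{enumerate}
\end{theorem}

Part (a) is the precise meaning of the explosion rate $e^{-(v_L+o(1))\Lambda}$. It is consistent with the apparent stationarity in Figure 5 of \citet{clara}. There, $L=2$, $M=1$, $\eta=1$, and $\alpha=0.01$ give $\Lambda=50$. The same parameters at depth five give $\Lambda<7$. These numbers describe the leading order only, as the error terms depend on the data.

The constant $4$ in Theorems \ref{thm:explode} and \ref{thm:life} allows for the possibility that the iterates leave the stable region and are then trapped elsewhere. The following condition rules this out. It holds for $d=1$, as in the example just mentioned, and for all designs with entries $\pm1$.

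\begin{theorem}\label{thm:two}
Let $L=2$ and suppose that some data point satisfies $|X_{ij}|=M$ for all $j$. Then Theorems \ref{thm:explode}(b) and \ref{thm:life}(b) hold with $v_2$ in place of $4$. In particular, as $\alpha\to0$,
\[
\alpha\log\tau_\infty\to\frac{v_2}{2\eta^2M^2}\qquad\text{in probability.}
\]
\end{theorem}

\section{Conclusion and Outlook}\label{sec:outlook}

The perturbations in S-SAM make the expected loss coercive, but they also make the algorithm unstable. For regular step-sizes, an almost sure convergence theorem needs a safeguard such as the projection of \citet{clara}. For constant step-sizes, the unprojected algorithm is only metastable. To leading order, its explosion rate depends on the data through one number, the largest entry of the design.

We do not know whether Theorem \ref{thm:two} extends to all depths and data sets. This would require an understanding of the noiseless dynamics outside the stable region. It would also be useful to treat mini-batches, and to let the dimension grow as the step-size shrinks, since our error terms are not uniform in $d$.

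\appendix

\section{Proofs for Section \ref{sec:cost}}\label{app:cost}

\subsection{Radial Estimates for a Single Move}

Define $\chi(a)=\int_0^{\min\{a,a_*\}}2\big((2u)^{1/q}-u\big)\,\mathrm du$. The integrand is concave and positive on $(0,a_*)$.

\begin{lemma}\label{lem:radial}
Let $(\bz,\bh,\bz')$ be a move and suppose $a=\norm\bz<a'\le\min\{\norm{\bz'},a_*\}$. Then
\begin{enumerate}
\item $\norm\bh^2\ge\chi(a')-\chi(a)$;
\item $\norm\bh^2\ge(a')^{2/q}-a^{2/q}$ if $a'\le2/3$;
\item $\norm\bh^2\ge U(a)-U(a')$ if $a'\ge2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=q-1\ge2$, $\by=\bz+\bh$, $t=\norm\by$, and $t_0=(a+a')^{1/q}$. Since $a^q\le2a$ and $a_*^q=2a_*$, we have $a\le t_0\le a_*$. Condition \eqref{eq:move} is equivalent to $\norm{\bz-\bz'-t^m\by/2}\le t^q/2$, so
\begin{equation}\label{eq:ball}
a'\le\norm{\bz-t^m\by/2}+t^q/2\le a+t^q .
\end{equation}
In particular $t>0$. If $t\le t_0$, then $t^q/2\le a'$. Subtracting $t^q/2$ in the first inequality and squaring gives $\ip{\bz,\by}\le a't-(a'^2-a^2)t^{-m}$. Therefore
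\[
\norm\bh^2=a^2+t^2-2\ip{\bz,\by}\ \ge\ F(t):=(t-a')^2+(a'^2-a^2)(2t^{-m}-1).
\]
If $t\ge t_0$, then $\norm\bh^2\ge(t_0-a)^2=F(t_0)$. In both cases, $\norm\bh^2\ge\min_{(0,t_0]}F$.

(a) On $(0,t_0]$ we have
\begin{equation}\label{eq:chi}
F\ge(a'^2-a^2)(2t_0^{-m}-1)=(a'-a)\,\chi'\Big(\frac{a+a'}2\Big)\ge\chi(a')-\chi(a),
\end{equation}
where the last step uses concavity of $\chi'$.

(b) Put $A=(a')^{1/q}$, $\nu=t/A$, $x=a/a'$, and $\omega=A^m$. As $q\ge3$, it suffices to prove $\norm\bh^2/A^2\ge1-x^{2/3}$. Note that $\omega^2\le(2/3)^{4/3}<16/27$.

If $\nu\ge1$, then $\norm\bh/A\ge1-u$ with $u=\omega x$. The maximum of $u^{1/3}(2-u)$ over $u\ge0$ is $3/16^{1/3}$. Hence $1-(1-u)^2\le3\cdot16^{-1/3}u^{2/3}\le x^{2/3}$, as required.

If $\nu<1$, then $t<t_0$. By \eqref{eq:ball}, we can write $1-x=\vartheta\nu^q$ with $0\le\vartheta\le1$. Using $1-x^2\ge1-x$,
\[
\frac{F(t)}{A^2}=(\nu-\omega)^2+(1-x^2)(2\omega\nu^{-m}-\omega^2)
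\ge\vartheta\big((\nu-\omega)^2+2\omega\nu-\omega^2\nu^q\big)\ge\vartheta\nu^2\ge1-x .
\]
This is at least $1-x^{2/3}$.

(c) We first show that
\begin{equation}\label{eq:slope}
U(a)-U(a')\le(a'-a)(2a_*-a-a').
\end{equation}
For $a'=a_*$ this follows from $U(a)\le(t_0-a)^2$. Otherwise take any sequence $a'<a''<\dots$ in \eqref{eq:U} and replace its first point by $a$. With $t_1=(a'+a'')^{1/q}\le a_*$, the cost grows by at most $(t_1-a)^2-(t_1-a')^2=(a'-a)(2t_1-a-a')$. This proves \eqref{eq:slope}.

Now let $t$ denote a minimizer of $F$ on $(0,t_0]$. If $t=t_0$, the claim follows from $U(a)\le(t_0-a)^2+U(a')$. Otherwise $F'(t)=0$, which reads
\[
t-a'=m\rho\,(a'-a),\qquad\text{where }\rho=(a+a')t^{-q}>1 .
\]
Let $\sigma=(t-a')/t\in(0,1)$. We claim that $\rho t(1+\sigma)\ge a_*$. If $\sigma\ge3/8$, then $t=a'/(1-\sigma)\ge16/15$, so $t(1+\sigma)\ge22/15>\sqrt2\ge a_*$. If $\sigma\le3/8$, we use $a'-a\le\sigma t/2$ to get $\rho t^m=(a+a')/t\ge2(1-5\sigma/4)$. Then
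\[
\big(\rho t(1+\sigma)\big)^m\ge2\Big(1-\frac{5\sigma}4\Big)(1+\sigma)^2=2+\frac\sigma2(3-6\sigma-5\sigma^2)\ge2=a_*^m .
\]
This proves the claim. It follows that
\[
F(t)=(a'-a)(m\rho\sigma t+2\rho t-a-a')\ge(a'-a)(2a_*-a-a'),
\]
and \eqref{eq:slope} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:vL}}

The sequence $0<1<a_*$ gives the upper bound. It is below $1.12$ for $L=2$, and at most $1+(a_*-1)^2<1.04$ for $L\ge3$. Evaluating \eqref{eq:chi} at $t_0$ and summing along a sequence gives $v_L\ge\chi(a_*)=\frac{q-1}{q+1}a_*^2$, which is the stated lower bound. It equals $2^x/(1+x)$ with $x=1/(L-1)$, and the minimum of this function is $(e\log2)/2>0.94$. Both bounds tend to one. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}

Call a function $W$ \textit{admissible} if $W(\norm{\bz'})-W(\norm\bz)\le\norm\bh^2$ for all moves. By Lemma \ref{lem:radial}(a), $\chi$ is admissible.

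For $a<a'\le a_*$, let $\Gamma(a,a')$ be the infimum of $\norm\bh^2$ over moves with $\norm\bz=a$ and $\norm{\bz'}\ge a'$. Define
\[
W(a)=\inf\Big\{\sum_k\Gamma(a_k,a_{k+1}):\ 0=a_0<\dots<a_N=\min\{a,a_*\}\Big\}.
\]
Since $\Gamma$ is non-decreasing in its second argument, truncating sequences shows that $W$ is non-decreasing. Appending a point to a sequence then shows that $W$ is admissible. By \eqref{eq:line}, $W(a)\le a^{2/q}$.

Take a sequence from $0$ to $a_*$, and let $a_j$ be its last point that is at most $2/3$. Apply Lemma \ref{lem:radial}(b) to the steps before $a_j$ and Lemma \ref{lem:radial}(c) to the others. The total is at least $a_j^{2/q}+U(a_j)\ge U(0)$. Hence $W(a_*)\ge v_L$.

It remains to smooth $W$. Multiplying a move by $s\ge1$ gives a move, so $s^{-2}W(s\,\cdot)$ is admissible. Let $\varphi$ be a smooth probability density with support in $(1,1+\delta)$, and set
\[
\Psi(a)=\frac{1-2\delta}{(1+\delta)^2}\int W(sa)\varphi(s)\,\mathrm ds+\delta\chi(a).
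\]
This satisfies (c). The integral is non-decreasing, smooth on $(0,\infty)$, tends to zero as $a\to0$, and equals $W(a_*)$ for $a\ge a_*$. Together with the properties of $\chi$ and $(1-2\delta)/(1+\delta)^2\ge1-4\delta$, this gives (a) and (b). \qed

\subsection{Proof of Lemma \ref{lem:drift}}

Write $\bh_k=\varepsilon\bu_k$, so that $\bu_k$ has density proportional to $e^{-\norm{\bu}^2}$. Also write $V(\bz)=\exp(\Lambda\psi(\norm\bz^2))$. The function $\psi$ is bounded, non-decreasing, and Lipschitz. Near $[b_0^2,b_1^2]$ it is smooth with positive derivative.

\medskip\noindent\textit{Step 1: Domination.} For $\varepsilon\le1$ and $\beta_k\le1$, the stopped recursion satisfies
\begin{equation}\label{eq:dom}
V(\bz_{k+1})/V(\bz_k)\le\exp\big((1-\delta)\norm{\bu_k}^2+C\big),
\end{equation}
with $C=0$ if all labels vanish. This is trivial when $(1-\delta)\norm{\bh_k}^2\ge\Psi(a_*)$. Otherwise $\by_k$ is bounded, so the label changes $\bz_{k+1}$ by $O(\varepsilon^L)=O(1/\Lambda)$, and \eqref{eq:dom} follows from Theorem \ref{thm:barrier}(b) and (c). The right-hand side of \eqref{eq:dom} has a finite moment of order $1+\delta$.

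\medskip\noindent\textit{Step 2: Linearization.} By compactness, it suffices to find, for each $\bz^\circ$ in the annulus, one $T$ that works for all $\bz_0$ near $\bz^\circ$ and for small steps. Arguing by contradiction, it is enough to take any sequence along which $\bz_0\to\bz^\circ$, $\varepsilon\to0$, and $\beta_k\to1$, and to verify the inequality along a subsequence. We may thus assume that $\mu_i=\lim f_i(\bz_0)/\varepsilon$ exists in $[-\infty,\infty]$ for each $i$. Our choice of $T$ will depend only on $\bz^\circ$.

Put $\bg_i^\circ=\bg_i(\bz^\circ)$ and $\lambda=\psi'(\norm{\bz^\circ}^2)>0$. Fix indices $i_0,\dots,i_{T-1}$ and noise $\bu=(\bu_0,\dots,\bu_{T-1})$. With $\rho=f_{i_k}(\by_k)-\varepsilon^Lc_{i_k}$ and $\bg=\bg_{i_k}(\by_k)$, equations \eqref{eq:scaled} and \eqref{eq:euler} give
\begin{equation}\label{eq:incr}
\norm{\bz_{k+1}}^2-\norm{\bz_k}^2=-2\beta_k\rho\ip{\bz_k,\bg}+\beta_k^2\rho^2\norm\bg^2,\qquad
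\ip{\bz_k,\bg}=f_{i_k}(\by_k)-\varepsilon\ip{\bu_k,\bg}.
\end{equation}
As long as the $\mu_{i_k}$ are finite, $(\bz_k-\bz_0)/\varepsilon$ and $f_{i_k}(\by_k)/\varepsilon$ converge, and no stopping occurs. Their limits $\bze_k$ and $t_k$ satisfy
\[
\bze_0=\mathbf 0,\qquad t_k=\mu_{i_k}+L\ip{\bg^\circ_{i_k},\bze_k+\bu_k},\qquad \bze_{k+1}=\bze_k-t_k\bg^\circ_{i_k}.
\]
The increment \eqref{eq:incr}, divided by $\varepsilon^2$, tends to
\[
-2t_k\big(t_k-\ip{\bu_k,\bg_{i_k}^\circ}\big)+t_k^2\norm{\bg_{i_k}^\circ}^2
=\norm{\bze_{k+1}}^2-\norm{\bze_k}^2-\tfrac2L\,t_k\big((L-1)t_k+\mu_{i_k}\big).
\]
If all $\mu_{i_k}$ are finite, it follows that $V(\bz_T)/V(\bz_0)\to e^{\lambda Q(\bu)}$, where
\[
Q(\bu)=\norm{\bze_T}^2-\frac2L\sum_{k<T}t_k\big((L-1)t_k+\mu_{i_k}\big).
\]
The labels do not appear in $Q$. Passing to the limit in the label-free version of \eqref{eq:dom} therefore gives
\begin{equation}\label{eq:Q}
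\lambda Q(\bu)\le(1-\delta)\norm\bu^2,\qquad\text{where }\norm\bu^2=\textstyle\sum_k\norm{\bu_k}^2 .
\end{equation}

Suppose instead that some $\mu_{i_k}$ is infinite. At the first such step, $|\rho|/\varepsilon\to\infty$ and \eqref{eq:incr} equals $-(2-\norm{\bg^\circ_{i_k}}^2+o(1))\rho^2$. Since $\norm{\bg^\circ_{i_k}}^2\le b_1^{q-1}<2$, the ratio $V(\bz_{k+1})/V(\bz_k)$ tends to zero. By \eqref{eq:dom}, so does $V(\bz_T)/V(\bz_0)$.

By dominated convergence, the expectation of $V(\bz_T)/V(\bz_0)$ given the indices tends to $\E[e^{\lambda Q}]$ in the first situation and to zero in the second.

\medskip\noindent\textit{Step 3: The case where some $\bg_i^\circ\neq\mathbf 0$.} Consider indices for which all $\mu_{i_k}$ are finite. The function $\norm\bu^2-\lambda Q(\bu)$ is a polynomial of degree two. Its quadratic part is $\ip{\bu,H\bu}=\norm\bu^2-\lambda Q_0(\bu)$, where $H$ is symmetric and $Q_0$ is obtained from $Q$ by setting all $\mu_i$ to zero. By \eqref{eq:Q}, the polynomial is non-negative and $H\succeq\delta I$. Completing the square gives
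\[
\E[e^{\lambda Q}]\le(\det H)^{-1/2}.
\]

We bound the determinant, working with $\mu_i=0$. On the subspace $\{\bze_T=\mathbf 0\}$, which has codimension at most $Ld$, we have $Q_0\le0$. So at most $Ld$ eigenvalues of $H$ are smaller than one.

Next, fix $i$ with $\bg=\bg^\circ_i\ne\mathbf 0$ and put $\gamma=L\norm\bg^2$. Let $N$ be the number of even $k\le T-2$ with $i_k=i_{k+1}=i$. For each such $k$, consider the noise vector with $\bu_k=\bg$, $\bu_{k+1}=(\gamma-1)\bg$, and all other components zero. It yields $t_k=\gamma$, $t_{k+1}=-\gamma$, and $\bze_{k+2}=\mathbf 0$, and all other $t_l$ vanish. These $N$ vectors have disjoint supports. On their span, $Q_0(\bu)=-c\norm\bu^2$, with $c>0$ depending only on $\bg$ and $L$. Thus at least $N$ eigenvalues of $H$ are at least $1+\lambda c$, and
\[
\det H\ge\delta^{Ld}(1+\lambda c)^N .
\]
Under random sampling, $N$ is binomial with parameters $\lfloor T/2\rfloor$ and $n^{-2}$. Choose $T$ so large that $\delta^{-Ld/2}\,\E[(1+\lambda c)^{-N/2}]\le1/2$. Then $\limsup\E[V(\bz_T)]/V(\bz_0)\le1/2$, which settles this case.

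\medskip\noindent\textit{Step 4: The case where all $\bg_i^\circ=\mathbf 0$.} Take $T=1$. Now $Q=-2\mu_{i_0}^2$, so by Step 2 the ratio $\E[V(\bz_1)]/V(\bz_0)$ tends to $n^{-1}\sum_ie^{-2\lambda\mu_i^2}$. We are done unless all $\mu_i$ vanish. Assume they do. Then
\[
S:=\frac1n\sum_i\E\big[f_i(\by_0)^2\big]=o(\varepsilon^2).
\]

Expand $f_i(\bz_0+\bh_0)=\sum_{l=0}^Lf_{i,l}$, with $f_{i,l}$ homogeneous of degree $l$ in $\bh_0$ and of degree $L-l$ in $\bz_0$. These terms are orthogonal in $L^2(\Prob)$, because $f_i$ is affine in each variable. Differentiating with respect to the scale of $\bz_0$ gives
\[
\ip{\bz_0,\bg_i(\by_0)}=\sum_l(1-l/L)f_{i,l}.
\]
We have $\E[f_{i,L}^2]=O(\varepsilon^{2L})$ and $\E[f_{i,L-1}^2]=c\,\varepsilon^{2L-2}\sum_{j,\ell}X_{ij}^2(\bz_0)_{\ell j}^2$. No feature vanishes identically and $\bz^\circ\ne\mathbf 0$, so $S\ge c\varepsilon^{2L-2}$. In particular, $\varepsilon^{2L}=o(S)$, and therefore
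\[
\E\big[f_{I_0}(\by_0)\ip{\bz_0,\bg_{I_0}(\by_0)}\big]\ge(1/L-o(1))\,S .
\]

All $L^p(\Prob)$-norms with $p<\infty$ are equivalent on polynomials in $\bu_0$ of bounded degree. So in \eqref{eq:incr}, both $\rho$ and $\ip{\bz_0,\bg}$ are $O(\sqrt S)$ in each of these norms, while $\norm\bg=o(1)$. Consequently, $D=\norm{\bz_1}^2-\norm{\bz_0}^2$ is $O(S)$ in each of these norms, and $\E[D]\le-(2/L-o(1))S$.

Let $Z=\log(V(\bz_1)/V(\bz_0))$. The properties of $\psi$ give $|Z|\le C\Lambda|D|$ and $Z\le\Lambda\big(\psi'(\norm{\bz_0}^2)D+CD^2\big)$. Combining $e^Z\le1+Z+Z^2(1+e^Z)$ with H\"older's inequality and \eqref{eq:dom}, we find
\[
\E[e^Z]\le1-\big(2\lambda/L-o(1)\big)\Lambda S+O(\Lambda^2S^2).
\]
Since $\Lambda S\to0$ and $\Lambda S\ge c\Lambda^{2-L}$, this is eventually at most $1-\Lambda^{-L}$. \qed

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{Confinement and Return}

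Write $\kappa_k$ and $\Lambda_k$ for the values of $\kappa$ and $\Lambda$ at $\alpha=\alpha_k$.

\begin{lemma}\label{lem:confine}
For each $v<v_L$ there are $0<b_0<b_2<a_*$ and $C,\varepsilon_1>0$ with the following property. Suppose that $\alpha_K\le\varepsilon_1$, that $1-\varepsilon_1\le\alpha_{k+1}/\alpha_k\le1$ for $k\ge K$, and that $\kappa_K\norm{\bth_K}\le b_0$. Then, for all $N\ge1$,
\[
\Prob\Big(\max_{K\le k\le K+N}\kappa_k\norm{\bth_k}\ge b_2\ \Big|\ \bth_K\Big)\le C\sum_{k=K}^{K+N-1}e^{-v\Lambda_k}.
\]
\end{lemma}

\begin{proof}
Choose $\Psi$ and $0<b_0<b_1<b_2<a_*$ with $\Psi(b_1)-\Psi(b_0)\ge v$. Extend the map $T$ of Lemma \ref{lem:drift} by $T=1$ on $\{\norm\bz<b_0\}$. Divide time into blocks by setting $k_0=K$ and $k_{j+1}=k_j+T(\kappa_{k_j}\bth_{k_j})$. In block $j$, use $\alpha_{k_j}$ as the reference step-size. The block lengths are bounded, so Lemma \ref{lem:drift} applies if $\varepsilon_1$ is small.

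Say that block $j$ \textit{fails} if its rescaled iterates reach norm $b_2$, or if $\kappa_{k_{j+1}}\norm{\bth_{k_{j+1}}}\ge b_1$. The construction ends at the first failure. Define
\[
G_k(\bth)=\exp\Big(-\Lambda_k\big[\Psi(b_1)-\Psi(\max\{\kappa_k\norm\bth,b_0/2\})\big]_+\Big).
\]
This is non-increasing in $k$, because $\Lambda_k$ is non-decreasing and $\kappa_k$ is non-increasing. Let $Z_j=G_{k_j}(\bth_{k_j})$ if no earlier block has failed, and $Z_j=1$ otherwise.

If no earlier block has failed, then $Z_{j+1}\le e^{-\Lambda\Psi(b_1)}V(\bz_T)$, where $\bz_T$ is the stopped endpoint of block $j$ in the scaling of that block. If the block starts in the annulus, apply Lemma \ref{lem:drift}. If it starts in $\{\norm\bz<b_0\}$, apply \eqref{eq:dom}. In both cases,
\[
\E[Z_{j+1}\mid\text{past}]\le Z_j+Ce^{-v\Lambda_{k_j}}\le Z_j+Ce^{-v\Lambda_{K+j}} .
\]
Moreover, $Z_0\le e^{-v\Lambda_K}$. The event in the lemma forces a failure among the first $N$ blocks, and hence $Z_N=1$. Its probability is at most $\E[Z_N]$.
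\end{proof}

\begin{lemma}\label{lem:return}
Fix $0<b_0<b_1<a_*$. For small steps and any $\bz_0$, the probability that $b_0\le\norm{\bz_k}\le b_1$ for all $k\le\Lambda^{L+2}$ is at most $1/2$.
\end{lemma}

\begin{proof}
Iterate Lemma \ref{lem:drift} over $N=\lfloor\Lambda^{L+2}/\max T\rfloor$ blocks. Since $1\le V\le e^{C\Lambda}$, the probability is at most $e^{C\Lambda}(1-\Lambda^{-L})^N$, which tends to zero.
\end{proof}

\subsection{Routes to Infinity}

The next two lemmas rest on one observation. Write $\widetilde w_{\ell j}$ for the entries of $\bth_k+\eta\bxi_k$, and condition on $I_k=i$ and on all noise entries except $(\ell,j)$. Then
\begin{equation}\label{eq:affine}
(\bth_{k+1})_{\ell j}\ \text{ is an affine function of }\ \widetilde w_{\ell j}\ \text{ with slope }\ -2\alpha_kX_{ij}^2\prod_{m\ne\ell}\widetilde w_{mj}^{\,2}.
\end{equation}
The label and the other features affect only the intercept.

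\begin{lemma}\label{lem:runaway}
Suppose $\alpha_{k+1}\ge c_0\alpha_k$ for all $k$, where $c_0\in(0,1]$. There is a function $\phi(B)\to0$ as $B\to\infty$, depending on the step-sizes only through $c_0$, with the following property. If $\norm{\bth_K}_\infty\ge B\ge\max\{2,\alpha_K^{-8}\}$, then with conditional probability at least $1-\phi(B)$ the trajectory explodes and $\norm{\bth_k}_\infty\ge B$ for all $k\ge K$.
\end{lemma}

\begin{proof}
We may take $K=0$. Fix a feature $j$ that carries an entry of size at least $B$, and let $\omega_k=\max_\ell|(\bth_k)_{\ell j}|$. Condition on the indices $I_k$. If $X_{I_kj}=0$, then $\omega_{k+1}=\omega_k$.

Otherwise, suppose that $\omega_k\ge\omega\ge B$, with the maximum attained in layer $m$, and pick $\ell\ne m$. Outside an event of probability $C\omega^{-1/(8L)}$, we have $|\widetilde w_{mj}|\ge\omega/2$ and $|\widetilde w_{m'j}|\ge\omega^{-1/(8L)}$ for all $m'\notin\{\ell,m\}$. By \eqref{eq:affine}, $(\bth_{k+1})_{\ell j}$ is then conditionally normal with standard deviation at least $c\alpha_k\omega^{7/4}\ge c\,c_0^k\,\omega^{13/8}$. Hence $\omega_{k+1}<\omega^{3/2}$ has conditional probability at most $Cc_0^{-k}\omega^{-1/(8L)}$.

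Let $N_k$ count the times $l<k$ with $X_{I_lj}\ne0$. By a union bound, $\omega_k\ge B^{(3/2)^{N_k}}$ holds for all $k$, except with probability at most
\[
\E\Big[\min\Big\{1,\ C\sum_{k\ge0}c_0^{-k}B^{-(3/2)^{N_k}/(8L)}\Big\}\Big].
\]
Almost surely, $N_k/k$ tends to a limit that is at least $1/n$. So the lower bound on $\omega_k$ implies explosion, and the last display tends to zero as $B\to\infty$ by dominated convergence. Let $\phi(B)$ be its maximum over $j$.
\end{proof}

Let $\mathcal A=\{\bth:\norm\bth_\infty\ge\alpha^{-9}\}$, where $\alpha$ is the reference step-size. For small steps, $\mathcal A$ lies outside the ball of radius $r(\alpha)$, and Lemma \ref{lem:runaway} applies on $\mathcal A$ with $B=\alpha^{-9}$. Let $\overline z$ be the maximum of $|z_{\ell j}|$ over all layers $\ell$ and over the features $j$ with $\max_i|X_{ij}|=M$.

\begin{lemma}\label{lem:route}
For small steps, the iterates enter $\mathcal A$ within $O(\log\Lambda)$ iterations
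\begin{enumerate}
\item with probability at least $e^{-v\Lambda}$ from every $\bz_0$, for any fixed $v>4$;
\item with probability at least $\exp(-5\cdot2^{-l}\Lambda)$ if $\overline z_0\ge2^{l(L-3/2)}$, for any fixed integer $l\ge1$;
\item with probability at least $e^{-v\Lambda}$ if $\norm{\bz_0}\le b_0$, for any fixed $v>v_L$ and a suitable $b_0=b_0(v)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s>0$, and let $p(s)$ be the probability that a given entry of $\bh_k$ exceeds $s$. Suppose $\overline z_k$ is attained at $(m,j)$. Pick $\ell\neq m$ and a data point $i$ with $|X_{ij}|=M$. Require that $I_k=i$ and that, for each $m'\ne\ell$, the entry $(m',j)$ of $\bh_k$ has modulus at least $s$ and the same sign as that entry of $\bz_k$. By \eqref{eq:affine}, $(\bz_{k+1})_{\ell j}$ is then affine in $(\bh_k)_{\ell j}$, with a slope of modulus at least $\beta_ks^{2L-4}\max\{\overline z_k,s\}^2$. On one of the half-lines $\pm(\bh_k)_{\ell j}\ge s$, its modulus is at least $s$ times that of the slope. Thus, for any step-size,
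\begin{equation}\label{eq:kick}
\Prob\big(\overline z_{k+1}\ge\beta_ks^{2L-3}\max\{\overline z_k,s\}^2\ \big|\ \bz_k\big)\ge p(s)^L/n .
\end{equation}
For bounded $s$, the normal tail estimate gives $p(s)^L/n\ge\exp(-\Lambda s^2-O(\log\Lambda))$.

Fix $\gamma>1$ and apply \eqref{eq:kick} successively with $s_l^2=\gamma2^{1-l}$, $l=0,1,\dots$. For small steps, $\beta_k\gamma^{L-3/2}\ge1$. Stage $0$ leads from any state to $\overline z\ge2^{L-3/2}$. Stage $l\ge1$ leads from $\overline z\ge2^{l(L-3/2)}$ to $\overline z\ge2^{(l+1)(L-3/2)}$. After $O(\log\Lambda)$ stages, the iterates are in $\mathcal A$. The stages from $l$ onwards all succeed with probability at least $\exp(-4\gamma2^{-l}\Lambda-O(\log^2\Lambda))$. Taking $\gamma$ close to one proves (a) and (b).

For (c), take a sequence in \eqref{eq:U} that starts at $0$ and costs less than $v$. Move its last point slightly beyond $a_*$, keeping the cost $v'$ below $v$. Choose $l$ with $v'+5\cdot2^{-l}<v$. Follow the sequence by means of \eqref{eq:line}, and then use $\bh_k=\mathbf 0$ until $\overline z>2^{l(L-3/2)}$. This takes a fixed number of iterations.

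By continuity, the final inequality persists if $\norm{\bz_0}$ is small, the steps are small, and each $\bh_k$ lies within $\varepsilon$ of its prescribed value. The event that these perturbations occur and that the right data point is drawn each time has probability $e^{-(v'+o(1))\Lambda}$. Now apply (b).
\end{proof}

We will use these bounds through \textit{repeated trials}. Suppose that, from every state, some set is entered within $\Lambda^C$ iterations with probability at least $e^{-v\Lambda}/2$. By the Markov property, for each $v'>v$ it is then entered within $e^{v'\Lambda}$ iterations with probability tending to one, uniformly in the initial state.

\subsection{Proof of Theorem \ref{thm:explode}}

Regular step-sizes satisfy the assumption of Lemma \ref{lem:runaway}. Apply \eqref{eq:kick} with $\alpha=\alpha_k$ and $s$ large. For any $B$, it shows that $\norm{\bth_{k+1}}_\infty\ge B$ has positive probability, uniformly in $\bth_k$. Together with Lemma \ref{lem:runaway}, this proves (a).

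If $\inf_k\alpha_k>0$, this bound is also uniform in $k$. So every level $B$ is almost surely reached, and the explosion probability is at least $1-\phi(B)$ for all large $B$. It therefore equals one. For a constant step-size, $\norm{\bth_k}_2\to\infty$ from every starting point, which excludes an invariant probability measure.

Now let $\alpha_k\to0$, and define the \textit{epochs} $E_j=\{k:j\le\Lambda_k<j+1\}$. If $\sum_ke^{-v\Lambda_k}=\infty$, then for every $v'<v$,
\begin{equation}\label{eq:epoch}
\#E_j\ge e^{v'(j+1)}\qquad\text{for infinitely many }j .
\end{equation}
In such an epoch, use its first step-size as the reference. Then $\Lambda<j+1$ and $(j/(j+1))^{L-1}\le\beta_k\le1$, so the steps are small when $j$ is large. Take $4<v'<v$. By Lemma \ref{lem:route}(a) and repeated trials, $\mathcal A$ is entered during the epoch with probability tending to one. Lemma \ref{lem:runaway} gives (b). \qed

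\subsection{Proof of Theorem \ref{thm:threshold}}

(a) The assumption forces $\alpha_k\to0$. Choose $K$ so large that the conditions on the step-sizes in Lemma \ref{lem:confine} hold, that $\kappa_K(\norm{\bth_0}+1)\le b_0$, and that $C\sum_{k\ge K}e^{-v\Lambda_k}\le1/2$.

With positive probability, the first $K$ perturbed parameters $\bth_k+\eta\bxi_k$ all lie in any given neighborhood of the origin. Since $\nabla\calL_i(\mathbf 0)=\mathbf 0$, the event $\norm{\bth_K-\bth_0}\le1$ thus has positive probability. Given this event, Lemma \ref{lem:confine} shows that $\kappa_k\norm{\bth_k}<b_2$ for all $k\ge K$ with probability at least $1/2$. Such a trajectory is stable.

(b) If $\inf_k\alpha_k>0$, the claim follows from Theorem \ref{thm:explode}. Otherwise, fix $b_1<a_*$ and $v_L<v''<v'<v$, and consider the epochs in \eqref{eq:epoch}. By Lemmas \ref{lem:return} and \ref{lem:route}(c), the set $\{\norm\bz>b_1\}$ is entered from any state within $2\Lambda^{L+2}$ iterations, with probability at least $e^{-v''\Lambda}/2$. By repeated trials, it is entered during the epoch with probability tending to one. So this happens in infinitely many epochs, almost surely. Within these epochs $\kappa_k/\kappa\to1$, and hence $\limsup_k\kappa_k\norm{\bth_k}\ge b_1$ almost surely. Let $b_1\uparrow a_*$. \qed

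\subsection{Proof of Theorem \ref{thm:life}}

Part (b) follows from Lemma \ref{lem:route}(a), repeated trials, and Lemma \ref{lem:runaway}.

For (a), note that $\tau\le\tau_\infty$ and $\bz_0\to\mathbf 0$. Lemma \ref{lem:confine} gives $\Prob(\tau\le e^{s\Lambda})\le Ce^{(s-v)\Lambda}$ for each $v<v_L$ and small $\alpha$. This is the upper bound.

By monotonicity in $s$, it suffices to prove the lower bound for $s<v_L$. By Lemma \ref{lem:confine}, there is a radius $b_2<a_*$ such that, with probability tending to one, $\norm{\bz_k}<b_2$ for all $k\le e^{s\Lambda}$. Fix $v>v_L$ and take $b_0<b_2$ as in Lemma \ref{lem:route}(c). Split the times up to $e^{s\Lambda}$ into $e^{(s+o(1))\Lambda}$ disjoint windows of length $4\lceil\Lambda^{L+2}\rceil$.

Fix a window and apply Lemma \ref{lem:return} with radii $b_0$ and $b_2$. With probability at least $1/4$, the iterates visit $\{\norm\bz\le b_0\}$ in the first half of the window, without having reached norm $b_2$ before. From the first such visit, they enter $\mathcal A$ within the window with probability at least $e^{-v\Lambda}$. By Lemma \ref{lem:runaway}, they then stay in $\mathcal A$ forever with probability at least $1/2$.

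The resulting events for different windows are disjoint, because each implies that norm $b_2$ is first reached in its own window. Each also implies $\tau_\infty\le e^{s\Lambda}$. Summing gives $\Prob(\tau_\infty\le e^{s\Lambda})\ge e^{(s-v+o(1))\Lambda}$. Let $v\downarrow v_L$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Let $i$ be the given data point and write $f=f_i$. Here $a_*=\sqrt2$ and $\overline z=\norm\bz_\infty$. Moreover, $\bg_i(\bz)=D\bz$ and $f(\bz)=\ip{\bz,D\bz}$ for a symmetric matrix $D$ with $D^2=I$. The noiseless, label-free map $\Phi(\bz)=\bz-f(\bz)D\bz$ satisfies
\[
\norm{\Phi(\bz)}^2=\norm\bz^2+f(\bz)^2\big(\norm\bz^2-2\big),\qquad
f(\Phi(\bz))=f(\bz)\big(1-2\norm\bz^2+f(\bz)^2\big).
\]
Suppose an orbit starts at $\norm\bz^2>2$ and is bounded. By the first identity, its norm never decreases and $f$ tends to zero along it. By the second, $|f|$ at least doubles whenever $|f|\le1$. So $f$ must vanish exactly at some point of the orbit.

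Fix $\bz$ with $\norm\bz^2\ge2$. For $\by=\bz+\bh$, put $\bz'(\bh)=\bz-f(\by)D\by$, so that
\[
\norm{\bz'(\bh)}^2=\norm\bz^2+f(\by)^2\big(\norm\by^2-2\big)+2f(\by)\ip{\bh,D\by}.
\]
Let $t>0$. Take $\bh=t\bz$ if $f(\bz)\ne0$, and $\bh=tD\bz$ if $f(\bz)=0$. In both cases $\norm\by^2>2$ and the last term is positive. Hence the open set of $\bh$ with $\norm\bh<1/2$ and $\norm{\bz'(\bh)}^2>2$ is non-empty.

For each $k\ge0$, the polynomial $\bh\mapsto f(\Phi^k(\bz'(\bh)))$ is non-zero. Indeed, the leading term of $\Phi^k(\bz'(t\be))$ in $t$ is $\pm t^{3^{k+1}}\be$, and $f(\be)=\pm1$. The zero sets of these polynomials are therefore null sets. So there is an $\bh$ with $\norm\bh<1/2$ for which the orbit of $\bz'(\bh)$ is unbounded. In particular, this orbit reaches $\{\norm\cdot_\infty>6\}$ after finitely many iterations.

As in the proof of Lemma \ref{lem:route}(c), this persists for nearby starting points and small steps, on an event of probability at least $e^{-\Lambda/2}$. Cover the compact set $\{\norm\bz\ge\sqrt2,\ \norm\bz_\infty\le6\}$ by finitely many such neighborhoods. They also cover $\{\norm\bz\ge b_1,\ \norm\bz_\infty\le6\}$ for some $b_1<\sqrt2$. Apply Lemma \ref{lem:route}(b) with $l=5$, noting that $2^{5/2}<6$. It follows that from every $\bz$ with $\norm\bz\ge b_1$, the set $\mathcal A$ is entered within $O(\log\Lambda)$ iterations with probability at least $e^{-\Lambda}$.

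Finally, let $v>v_2\ge1$. Combining the last bound with Lemmas \ref{lem:return} and \ref{lem:route}(c), we see that $\mathcal A$ is entered from every state within $2\Lambda^{L+2}$ iterations, with probability at least $e^{-v\Lambda}/2$. This replaces Lemma \ref{lem:route}(a) in the proofs of Theorems \ref{thm:explode}(b) and \ref{thm:life}(b). The limit of $\alpha\log\tau_\infty$ then follows from Theorem \ref{thm:life}(a) and $\Lambda=(2\alpha\eta^2M^2)^{-1}$. \qed

\end{document}
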